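# Accelerated Newton's method with a barrier: constraints at an additive cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Q$ be a convex body of diameter $D$, given by a $\nu$-self-concordant barrier and an approximate analytic center. We show that a convex function with $L$-Lipschitz Hessian can be minimized over $Q$ to accuracy $\varepsilon$ in $\tilde O(\sqrt\nu+(LD^3/\varepsilon)^{2/7})$ Newton steps. Each step solves at most three linear systems and no constrained subproblem. Solving the subproblems of the known optimal methods by interior-point schemes gives the product of these two terms. For monotone variational inequalities we obtain the same bound with exponent $2/5$. If one more derivative is Lipschitz, the same steps give the exponents $1/5$ and $1/4$. Convexity, monotonicity and smoothness are required only on $Q$, and the problem parameters are assumed known. We also prove that for deterministic second-order methods the exponent $1/5$ is impossible without a polynomial dependence on $\nu$.

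**Keywords:** convex optimization, variational inequalities, Newton's method, self-concordant barriers, acceleration, complexity bounds.

## 1 Introduction

**Motivation.** Nesterov [1] extended cubic regularization to constrained problems by keeping the feasible set $Q$ inside the auxiliary problem of each iteration. He obtained the rate $O(k^{-3})$ for convex minimization and $O(k^{-1})$ for monotone variational inequalities. The number of such iterations is now well understood. For minimization it is of order $\varepsilon^{-2/7}$ [2, 3, 4], which is optimal [5]. For variational inequalities, the bound $\varepsilon^{-2/3}$ of [6] was recently reduced to $\varepsilon^{-2/5}$, up to logarithms [7, 8].

These estimates count auxiliary problems. Without constraints, an auxiliary problem reduces to a few linear systems. With constraints, it can be as hard as a general linear program. The last section of [1] reduces it to quadratic minimization over $Q$ and stops there. The recent accelerated method [9] uses one linear system per iteration, but it also returns to a nonlinear subproblem when constraints are present.

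If $Q$ has a $\nu$-self-concordant barrier, each auxiliary problem can be solved with $\tilde O(\sqrt\nu)$ linear systems [10]. This gives the totals $\tilde O(\sqrt\nu\,\varepsilon^{-2/7})$ and $\tilde O(\sqrt\nu\,\varepsilon^{-2/5})$. To our knowledge, no better dependence on $\nu$ was available with these exponents. A barrier can also be applied to the original problem. The classical theory then requires the objective to be compatible with the barrier [10], while the barrier method of [12] for operators with Lipschitz Jacobian is not accelerated. See also [13] for functional constraints.

We show that the two costs can be added instead of multiplied. If the $p$th derivative of the objective, or the $(p-1)$st derivative of the operator, is $L$-Lipschitz on $Q$, then

$$\tilde O\Big(\sqrt\nu+\big(LD^{p+1}/\varepsilon\big)^{\alpha}\Big)\tag{1.1}$$

Newton steps suffice, starting from an approximate analytic center. The exponent $\alpha$ is as follows.

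| | $p=2$ | $p=3$ |
|---|---|---|
| Convex minimization | $2/7$ | $1/5$ |
| Monotone variational inequalities | $2/5$ | $1/4$ |

The first term in (1.1) is the usual cost of minimizing one linear function over $Q$. The second is the cost of the smooth problem when all auxiliary problems are solved for free.

For $p=3$ the method still evaluates only Hessians or Jacobians. Such "superfast" methods are known for functions convex on the whole space [14, 15], and higher smoothness is used for unconstrained monotone equations in [16]. Under the assumptions of [1], which are imposed only on $Q$, the situation is different. We prove that over polytopes no deterministic second-order method has a dimension-free rate better than $k^{-7/2}$, even for cubic polynomials.

Our outer scheme is the accelerated proximal method [17], with the weights of [1] and one extra term: the Bregman distance of the barrier. The Euclidean term is centered at the extrapolated point, but the barrier term is centered at the previous iterate. The latter acts as a discrete Hessian damping (compare with [18]), and it keeps the whole trajectory short in the metric of the barrier. As in [3], the step sizes are fixed in advance and the inner work is bounded only in total.

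**Contents.** Section 2 proves the basic inequality for a proximal step with two centers. Section 3 estimates the cost of computing this step. Sections 4 and 5 establish (1.1) for minimization and for variational inequalities. Section 6 contains the lower bound, and Section 7 discusses consequences and limitations.

**Notation.** $E$ is a finite-dimensional Euclidean space. Linear and multilinear maps carry the induced norms. For a positive definite operator $H$, put $\|h\|_H=\langle Hh,h\rangle^{1/2}$ and $\|s\|_H^*=\langle s,H^{-1}s\rangle^{1/2}$. We write $\operatorname{sym}J=\frac12(J+J^T)$.

The set $Q\subset E$ is compact and convex, has nonempty interior, and has diameter at most $D$. For $p\in\{2,3\}$, the class $\mathcal M_p(L)$ consists of the monotone operators on $\operatorname{int}Q$ whose derivative of order $p-1$ is $L$-Lipschitz.

A *Newton step* evaluates the operator, its Jacobian, and the gradient and Hessian of the barrier at one interior point. It then solves at most three linear systems. Arithmetic is exact. The constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithmic factors, which are given explicitly in (4.6).

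## 2 Barrier regularization of the proximal step

Let $F$ be a $\nu$-self-concordant barrier for $Q$, with $\nu\ge1$. Denote by $\|\cdot\|_x$ and $\|\cdot\|_x^*$ the norms defined by $\nabla^2F(x)$, and put

$$\beta(x,u)=F(u)-F(x)-\langle\nabla F(x),u-x\rangle .$$

We use three standard facts (Sections 4.1 and 4.2 in [11]). Let $x\in\operatorname{int}Q$ and $r=\|u-x\|_x$. If $r<1$, then $u\in\operatorname{int}Q$ and

$$(1-r)^2\nabla^2F(x)\preceq\nabla^2F(u)\preceq(1-r)^{-2}\nabla^2F(x).\tag{2.1}$$

For every $u\in\operatorname{int}Q$,

$$\beta(x,u)\ge r-\ln(1+r),\qquad \langle\nabla F(u)-\nabla F(x),u-x\rangle\ge\frac{r^2}{1+r}.\tag{2.2}$$

Finally,

$$\|\nabla F(x)\|_x^*\le\sqrt\nu,\qquad\langle\nabla F(x),w-x\rangle\le\nu\quad\forall w\in Q.\tag{2.3}$$

The unit ball of $\|\cdot\|_x$ centered at $x$ lies in $Q$, and $\ln(1+r)\le\frac12(1+r)$. Therefore

$$\|h\|\le D\|h\|_x,\qquad\|s\|_x^*\le D\|s\|,\qquad\|u-x\|_x\le1+2\beta(x,u).\tag{2.4}$$

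Throughout, we are given a point $x_0\in\operatorname{int}Q$ with

$$\|\nabla F(x_0)\|^*_{x_0}\le\tfrac12 .\tag{2.5}$$

**Lemma 1.** *Let $w\in Q$, $\delta\in(0,1]$ and $u=\delta x_0+(1-\delta)w$. Then $\beta(x_0,u)\le\nu\,(4+\ln\frac1\delta)$.*

**Proof:** By (2.3), the derivative of $s\mapsto F(x_0+s(w-x_0))$ is at most $\nu/(1-s)$. Hence $F(u)-F(x_0)\le\nu\ln\frac1\delta$.

Let $z=\frac12(x_0+u)$ and $r=\|z-x_0\|_{x_0}$. Since $z-x_0=u-z$, relations (2.2), (2.3) and (2.5) give

$$r-1\le\langle\nabla F(z),u-z\rangle-\langle\nabla F(x_0),z-x_0\rangle\le\nu+\tfrac r2 .$$

Thus $r\le4\nu$, and $-\langle\nabla F(x_0),u-x_0\rangle\le r\le4\nu$. □

Now fix $\tau>0$, $\gamma\in(0,1]$, $x\in\operatorname{int}Q$ and $v\in E$. Define

$$y=x+\gamma(v-x),\qquad d(z)=\beta(x,z)+\frac{\|z-y\|^2}{2\gamma\tau}.$$

The points $v$ and $y$ may lie outside $Q$. Given a new point $x_+\in\operatorname{int}Q$, put $v_+=x+\frac1\gamma(x_+-x)$. For $u\in\operatorname{int}Q$, denote

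$$P=\tau\beta(x,u)+\tfrac12\|v-u\|^2,\qquad P_+=\tau\beta(x_+,u)+\tfrac12\|v_+-u\|^2 .$$

**Lemma 2.** *If $\|s+\nabla d(x_+)\|^*_{\nabla^2d(x_+)}\le\eta\le\frac12$, then*

$$\tau\langle s,v_+-u\rangle+(1-2\eta)P_++\frac\tau\gamma\,d(x_+)\le P+\frac{2\tau\eta}{\gamma}.\tag{2.6}$$

**Proof:** Put $b=\nabla F(x_+)-\nabla F(x)$ and $c=\frac1\gamma-1\ge0$. Then

$$x_+-y=\gamma(v_+-v),\qquad v_+-x_+=c(x_+-x),\qquad \tau\nabla d(x_+)=\tau b+v_+-v .$$

We have the identities

$$\begin{aligned}
\langle v_+-v,v_+-u\rangle&=\tfrac12\|v_+-u\|^2-\tfrac12\|v-u\|^2+\tfrac12\|v_+-v\|^2,\\
\langle b,x_+-u\rangle&=\beta(x_+,u)-\beta(x,u)+\beta(x,x_+),\\
\langle b,v_+-x_+\rangle&=c\,\beta(x,x_+)+c\,\beta(x_+,x).
\end{aligned}$$

Multiplying the last two by $\tau$ and adding all three, we obtain

$$\tau\langle\nabla d(x_+),v_+-u\rangle=P_+-P+\frac\tau\gamma d(x_+)+\tau c\,\beta(x_+,x).\tag{2.7}$$

On the other hand,

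$$\begin{aligned}
\|v_+-u\|_{\nabla^2d(x_+)}&\le\|x_+-u\|_{x_+}+c\|x_+-x\|_{x_+}+\frac{\|v_+-u\|}{\sqrt{\gamma\tau}}\\
&\overset{(2.4)}{\le}\frac1\gamma+2\beta(x_+,u)+2c\,\beta(x_+,x)+\frac1{4\gamma}+\frac{\|v_+-u\|^2}{\tau}\\
&\le\frac2\gamma+\frac{2P_+}\tau+2c\,\beta(x_+,x).
\end{aligned}$$

Hence $\tau\langle s+\nabla d(x_+),v_+-u\rangle\le\frac{2\tau\eta}\gamma+2\eta P_++\tau c\,\beta(x_+,x)$. Subtracting (2.7) gives (2.6). □

The important feature of (2.6) is the factor $1/\gamma$ in front of $d(x_+)$. It will compensate for the number of outer iterations.

## 3 Newton steps for the auxiliary equation

In this section we solve the equation $\varphi(x)+\nabla d(x)=0$, where $\nabla^2d(x)=\nabla^2F(x)+\rho I$ for a constant $\rho\ge0$. We assume that

$$\varphi\text{ is affine and monotone,}\qquad\text{or}\qquad\rho>0\ \text{ and }\ \varphi\in\mathcal M_p\big(\rho^{(p+1)/2}\big).\tag{3.1}$$

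For $t\in[0,1]$ put

$$G_t=t\varphi+\nabla d,\qquad H_t(x)=\operatorname{sym}G_t'(x)\succeq\nabla^2d(x).$$

The matrix $H_t(x)$ is nondecreasing in $t$. We write $\|\cdot\|_{t,x}$ and $\|\cdot\|^*_{t,x}$ for its norms. For an operator $M$, the norm $\|M\|_{t,x}$ is the maximum of $\langle Mu,w\rangle$ over $\|u\|_{t,x},\|w\|_{t,x}\le1$.

The next lemma says, in essence, that $G_t$ is a self-concordant operator in the sense of Chapter 7 in [10]. For $p=3$ it uses a local form of Nesterov's bound on the third derivative of a convex function (see [14]), together with the identity behind Korn's inequality.

**Lemma 3.** *If $x\in\operatorname{int}Q$ and $r=\|h\|_{t,x}\le\frac14$, then $x+h\in\operatorname{int}Q$ and*

$$\nabla^2d(x+h)\preceq2H_t(x),\qquad\|G_t'(x+h)-G_t'(x)\|_{t,x}\le8r .\tag{3.2}$$

**Proof:** Since $\|h\|_x\le r$, the inclusion and the first inequality follow from (2.1). The barrier contributes at most $(1-r)^{-2}-1\le4r$ to the second inequality.

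An affine $\varphi$ contributes nothing. In the remaining cases, $\|e\|\le\rho^{-1/2}\|e\|_{t,x}$ for all $e\in E$. So for $p=2$ the contribution of $t\varphi$ is at most $r$.

Let $p=3$ and $S=t\operatorname{sym}\varphi'$. If $\|e\|_{t,x}<1$, then both points $x\pm e$ lie in $\operatorname{int}Q$. By monotonicity and Taylor's formula,

$$0\preceq S(x\pm e)\preceq S(x)\pm S'(x)[e]+\tfrac12\rho^2\|e\|^2I\preceq H_t(x)\pm S'(x)[e].$$

Thus the form $T(e;u,w)=\langle S'(x)[e]u,w\rangle$ satisfies $|T(e;u,w)|\le\|e\|_{t,x}\|u\|_{t,x}\|w\|_{t,x}$. By the symmetry of second derivatives,

$$t\langle\varphi''(x)[h,u],w\rangle=T(h;u,w)+T(u;h,w)-T(w;h,u).$$

Hence $\|t\varphi''(x)[h]\|_{t,x}\le3r$. The Taylor remainder of $t\varphi'$ has norm at most $\frac12r^2$ in the same metric. The contribution of $t\varphi$ is therefore at most $4r$. □

Suppose that we have a point $\bar x\in\operatorname{int}Q$ and a number $\Lambda\ge1$ such that

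$$\|\nabla d(\bar x)\|^*_{0,\bar x}\le\tfrac1{200},\qquad\|\varphi(\bar x)\|^*_{\bar x}\le\Lambda,\qquad H_1(x)\preceq\Lambda H_0(x)\quad\forall x\in\operatorname{int}Q.\tag{3.3}$$

For a tolerance $0<\eta\le\frac1{200}$, consider the following procedure.

> **Procedure** $\mathrm{Path}(\varphi,d,\bar x)$.
>
> Set $x=\bar x$ and $t=\frac1{200\Lambda}$. Until $t=1$ and $\|G_1(x)\|^*_{0,x}\le\eta$, repeat:
>
> 1. With $J=G_t'(x)$, compute $h_0=-J^{-1}G_t(x)$, $h_1=J^{-1}\nabla d(x)$ and $\sigma=\|h_1\|_{t,x}$.
> 2. Choose $\theta=\min\Big\{\dfrac1{50\max\{1,\sigma\}},\,1-t\Big\}$.
> 3. Replace $x$ by $x_+=x+h_0+\theta h_1$, and $t$ by $t_+=t/(1-\theta)$.
>
> Return $x$.

Each iteration, including the stopping test, is one Newton step. Bounds by the square root of a functional gap are known for self-concordant minimization [19]. We need a version for operators in which the gap involves only the regularizer $d$.

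**Theorem 1.** *Under (3.1) and (3.3), the procedure stays in $\operatorname{int}Q$ and returns a point $\hat x$ after*

$$O\Big(\ell_0+\sqrt{\ell_0\,\big(d(\hat x)-\min d\big)}\Big),\qquad\ell_0=\ln\frac\Lambda\eta,$$

*iterations.*

**Proof:** Denote $\lambda=\|G_t(x)\|^*_{t,x}$. Initially $\lambda\le\frac1{100}$, and we first show that this is preserved.

Since $\|h_0\|_{t,x}^2=\langle Jh_0,h_0\rangle\le\lambda\|h_0\|_{t,x}$, the step $h=h_0+\theta h_1$ has length

$$r=\|h\|_{t,x}\le\lambda+\theta\sigma\le0.03 .$$

From $G_t(x)+Jh=\theta\nabla d(x)$ we get

$$(1-\theta)G_{t_+}(x_+)=\big[G_t(x_+)-G_t(x)-Jh\big]-\theta\big[\nabla d(x_+)-\nabla d(x)\big].$$

By (3.2), the two brackets have $\|\cdot\|_{t,x}^*$-norms at most $4r^2$ and $2r$. Also, $H_{t_+}(x_+)\succeq H_t(x_+)\succeq(1-8r)H_t(x)$. Therefore

$$\lambda_+\le\frac{4r^2+2\theta r}{(1-\theta)\sqrt{1-8r}}\le5r^2+3\theta r\le\tfrac1{100}.$$

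Next, $\sigma^2=\langle\nabla d(x),h_1\rangle$, so $\sigma\le\|\nabla d(x)\|_x^*$. This quantity is bounded on $\operatorname{int}Q$ by (2.3) and (2.4). Hence $t$ reaches $1$ after finitely many iterations. From then on, $\theta=0$ and $\lambda_+\le5\lambda^2\le\lambda/20$. Since $\|G_1(x)\|^*_{0,x}\le\sqrt\Lambda\,\lambda$, the procedure stops after $O(\ell_0)$ further iterations.

To count the earlier iterations, put $\Delta(x)=d(x)-\min d$. The vector $w=J^{-T}\nabla d(x)$ satisfies $\|w\|_{t,x}^2=\langle\nabla d(x),w\rangle=\sigma^2$. Thus

$$\langle\nabla d(x),h_0\rangle=-\langle w,G_t(x)\rangle\ge-\sigma\lambda ,$$

and convexity of $d$ gives

$$\Delta(x_+)\ge\Delta(x)+\theta\sigma^2-\sigma\lambda .\tag{3.4}$$

If $\sigma>0$, then (3.2) also gives $0\le\Delta\big(x-\frac{h_1}{4\sigma}\big)\le\Delta(x)-\frac\sigma4+\frac1{16}$. Hence $\sigma\le4(\Delta(x)+1)$, and by (3.4),

$$\Delta(x_+)+1\ge(1-4\lambda)(\Delta(x)+1).$$

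Let $\tilde x$ be the point at which $\theta=1-t$ occurs for the first time. From that iteration on, the values of $\lambda$ sum to at most $0.021$. Consequently,

$$\Delta(\tilde x)+1\le2(\Delta(\hat x)+1).\tag{3.5}$$

Consider the iterations before $\tilde x$. Each increases $\ln t$ by at least $\theta$, so their values of $\theta$ sum to at most $\ell_0$. Thus at most $50\ell_0$ of them have $\sigma\le1$. By (3.4), each of these decreases $\Delta$ by at most $\frac1{100}$.

Let $\sigma_1,\dots,\sigma_m>1$ be the values of $\sigma$ at the other iterations. There $\theta=1/(50\sigma_i)$, and $\Delta$ increases by at least $\sigma_i/100$. Therefore

$$\sum_{i=1}^m\frac1{\sigma_i}\le50\ell_0,\qquad\sum_{i=1}^m\sigma_i\le100\Delta(\tilde x)+50\ell_0 .$$

By the Cauchy–Schwarz inequality, $m^2$ does not exceed the product of these two bounds. Together with (3.5), this proves the theorem. □

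## 4 Constrained minimization

Consider the problem

$$\min_{x\in Q}f(x),\tag{4.1}$$

where $f$ is convex and continuous on $Q$, and $g=\nabla f\in\mathcal M_p(L)$. Let $V$ be a constant such that

$$D\|g(x)\|\le V,\qquad D^2\|g'(x)\|\le V\qquad\forall x\in\operatorname{int}Q.\tag{4.2}$$

Such a constant exists because $Q$ is bounded. It enters the estimates only through its logarithm.

For an accuracy $0<\varepsilon\le V$ and an integer $K\ge1$, define

$$\delta=\frac\varepsilon{2V},\qquad\hat\nu=\nu\Big(4+\ln\frac1\delta\Big),\qquad\tau=\frac{D^2}{\hat\nu+K^2},\qquad\eta=\frac\delta{100K},\qquad\Lambda=\frac{5K(\hat\nu+K^2)}\delta,$$

and

$$A=\frac{4D^2}\varepsilon,\qquad A_k=A\,\frac{k(k+1)(k+2)}{K(K+1)(K+2)},\qquad\gamma_k=\frac3{k+3},\qquad\rho_k=\frac1{\gamma_k\tau}.$$

Note that $AV=2D^2/\delta$ and $A_k=(1-\gamma_k)A_{k+1}$. For $k<K$ we have $1/\gamma_k\le K$ and $A_{k+1}\le A\big(\frac{k+3}{K+2}\big)^3$. Since $\tau\le D^2/K^2$, it follows that for $0\le q\le3$,

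$$L\,A_{k+1}\,\gamma_k^{\,q}\,\tau^{(p-1)/2}\le\frac{108\,LD^{p+1}}{\varepsilon\,K^{q+p-1}}.\tag{4.3}$$

We state the method for general operators $\varphi_k$, since Section 5 uses it with a different choice.

> **Main scheme.**
>
> Set $v_0=x_0$. For $k=0,\dots,K-1$:
>
> 1. Put $y_k=x_k+\gamma_k(v_k-x_k)$ and $d_k(x)=\beta(x_k,x)+\frac{\rho_k}2\|x-y_k\|^2$.
> 2. Compute $z_k=\mathrm{Path}\big(\rho_k(\,\cdot-y_k),\ \beta(x_k,\cdot),\ x_k\big)$.
> 3. Compute $x_{k+1}=\mathrm{Path}(\varphi_k,\ d_k,\ z_k)$.
> 4. Put $v_{k+1}=x_k+\frac1{\gamma_k}(x_{k+1}-x_k)$.

Step 2 approximately minimizes $d_k$ and does not involve the objective.

**Lemma 4.** *Assume that for all $k<K$ and $x\in\operatorname{int}Q$,*

$$\varphi_k\in\mathcal M_p\big(\rho_k^{(p+1)/2}\big),\qquad\|\varphi_k(x)\|\le\frac{2AV}{\tau D},\qquad\|\varphi_k'(x)\|\le\frac{AV}{\tau D^2}.\tag{4.4}$$

*Let $R(x,u)$ be $\frac VD$-Lipschitz in $u\in Q$, with $R(x,x)=0$. Assume that for all $k<K$ and $u\in\operatorname{int}Q$,*

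$$\tau\langle\varphi_k(x_{k+1}),v_{k+1}-u\rangle\ge A_{k+1}R(x_{k+1},u)-A_kR(x_k,u).\tag{4.5}$$

*Then $\max_{w\in Q}R(x_K,w)\le\varepsilon$, and the total number of Newton steps is*

$$O\Big(\big(\sqrt{\nu\ln(2K)}+K\big)\,\ell\Big),\qquad\ell=\ln\frac{4\nu KV}\varepsilon .\tag{4.6}$$

**Proof:** We first check (3.3) for both calls of the procedure.

In Step 2, the gradient of the regularizer vanishes at $x_k$. We have $y_0=x_0$, and $y_k-x_k=\frac{k-1}{k+3}(x_k-x_{k-1})$ for $k\ge1$. Thus $\|y_k-x_k\|\le D$. By (2.4), the other two conditions hold with the constant $1+\rho_kD^2\le\Lambda$.

The output of Step 2 satisfies $\|\nabla d_k(z_k)\|^*_{z_k}\le\eta\le\frac1{200}$, which gives the first condition for Step 3. By (4.4) and (2.4),

$$\|\varphi_k(z_k)\|_{z_k}^*\le\frac{4(\hat\nu+K^2)}\delta,\qquad\|\varphi_k'(x)\|\le\frac2\delta\,\rho_k .$$

So the other two conditions hold as well, and Theorem 1 applies to both calls.

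Now fix $w\in Q$, and put

$$u=\delta x_0+(1-\delta)w,\qquad P_k=\tau\beta(x_k,u)+\tfrac12\|v_k-u\|^2,\qquad\bar P=\max_{0\le k\le K}P_k .$$

Lemma 1 gives $P_0\le\frac32D^2$. Apply Lemma 2 with $s=\varphi_k(x_{k+1})$, use (4.5), and sum over $k$. Since $A_0=0$, $2\eta K=\delta/50$ and $2\eta K^2\tau\le0.01D^2$, we obtain for every $j\le K$

$$A_jR(x_j,u)+P_j+\tau\sum_{k<j}\frac{d_k(x_{k+1})}{\gamma_k}\le1.51D^2+\frac\delta{50}\bar P .$$

The first term is at least $-AV=-2D^2/\delta$, and $\delta\le\frac12$. Hence $\bar P\le3D^2/\delta$. Substituting this bound, we get

$$A\,R(x_K,u)+\tau\sum_{k<K}\frac{d_k(x_{k+1})}{\gamma_k}\le2D^2.\tag{4.7}$$

In particular, $R(x_K,w)\le R(x_K,u)+\delta V\le\varepsilon$.

Next use (4.7) with $w=x_K$. Then $A\,R(x_K,u)\ge-A\delta V=-2D^2$, and so

$$\sum_{k<K}\frac{d_k(x_{k+1})}{\gamma_k}\le4(\hat\nu+K^2).\tag{4.8}$$

The same quantities control Step 2. Indeed,

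$$d_k(x_{k+1})\ge d_k(z_k)-\eta\|x_{k+1}-z_k\|_{z_k}+\beta(z_k,x_{k+1})\overset{(2.4)}{\ge}d_k(z_k)-\eta\ge\beta(x_k,z_k)-\eta .$$

Both regularizers are nonnegative, and $\ln(\Lambda/\eta)=O(\ell)$. By Theorem 1, iteration $k$ therefore takes $O\big(\ell+\sqrt{\ell\,d_k(x_{k+1})}\big)$ Newton steps. Since $\sum_{k<K}\gamma_k\le3\ln(2K)$, the Cauchy–Schwarz inequality and (4.8) give

$$\sum_{k<K}\sqrt{d_k(x_{k+1})}\le\sqrt{12\ln(2K)\,(\hat\nu+K^2)} .$$

With $\hat\nu=O(\nu\ell)$ and $\ln(2K)\le\ell$, this yields (4.6). □

**Theorem 2.** *Let $p\in\{2,3\}$, let $\nabla f\in\mathcal M_p(L)$ satisfy (4.2), and let $x_0$ satisfy (2.5). For $0<\varepsilon\le V$, run the main scheme with*

$$\varphi_k=\frac{\gamma_kA_{k+1}}\tau\,\nabla f,\qquad K=\max\Big\{1,\Big\lceil\big(108\,LD^{p+1}/\varepsilon\big)^{\frac2{3p+1}}\Big\rceil\Big\}.$$

*Then $f(x_K)-\min_Qf\le\varepsilon$, and the number of Newton steps is bounded by (4.6).*

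**Proof:** The first condition in (4.4) requires $\gamma_kA_{k+1}L/\tau\le(\gamma_k\tau)^{-(p+1)/2}$. This follows from (4.3) with $q=\frac{p+3}2$. The other two conditions follow from (4.2).

Take $R(x,u)=f(x)-f(u)$, and put $a=\gamma_kA_{k+1}=A_{k+1}-A_k$. By Step 4,

$$a(v_{k+1}-u)=A_k(x_{k+1}-x_k)+a(x_{k+1}-u).$$

Hence, by convexity,

$$a\langle\nabla f(x_{k+1}),v_{k+1}-u\rangle\ge A_k\big(f(x_{k+1})-f(x_k)\big)+a\big(f(x_{k+1})-f(u)\big).$$

This is (4.5), and Lemma 4 applies. □

The exponent $\frac2{3p+1}$ cannot be improved by a deterministic method, even when $Q$ is a Euclidean ball and derivatives of order $p$ are available [5].

## 5 Variational inequalities

Let $g\in\mathcal M_p(L)$, extended to $Q$ by continuity. We look for $x^*\in Q$ with $\langle g(x^*),w-x^*\rangle\ge0$ for all $w\in Q$. The quality of a point is measured by

$$\operatorname{gap}(x)=\max_{w\in Q}\,\langle g(x),x-w\rangle .$$

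By monotonicity, this function dominates the merit function used in [1].

Only the operators $\varphi_k$ have to be changed. The correction term below is of the kind used in accelerated proximal methods for monotone inclusions [20].

**Theorem 3.** *Let $p\in\{2,3\}$, let $g\in\mathcal M_p(L)$ satisfy (4.2), and let $x_0$ satisfy (2.5). For $0<\varepsilon\le V$, run the main scheme with*

$$\varphi_k(x)=\frac{A_{k+1}g(x)-A_kg(x_k)}\tau,\qquad K=\max\Big\{1,\Big\lceil\big(108\,LD^{p+1}/\varepsilon\big)^{\frac2{3p-1}}\Big\rceil\Big\}.$$

*Then $\operatorname{gap}(x_K)\le\varepsilon$, and the number of Newton steps is bounded by (4.6).*

**Proof:** The first condition in (4.4) now requires $A_{k+1}L/\tau\le(\gamma_k\tau)^{-(p+1)/2}$. This follows from (4.3) with $q=\frac{p+1}2$. The other two conditions follow from (4.2).

Take $R(x,u)=\langle g(x),x-u\rangle$, and put $h=x_{k+1}-x_k$. We have

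$$v_{k+1}-x_{k+1}=\frac{1-\gamma_k}{\gamma_k}\,h,\qquad v_{k+1}-x_k=\frac1{\gamma_k}\,h .$$

Since $(1-\gamma_k)A_{k+1}=A_k$, it follows that

$$\tau\langle\varphi_k(x_{k+1}),v_{k+1}-u\rangle=A_{k+1}R(x_{k+1},u)-A_kR(x_k,u)+\frac{A_k}{\gamma_k}\langle g(x_{k+1})-g(x_k),h\rangle .$$

The last term is nonnegative. Thus (4.5) holds, and Lemma 4 applies. □

The exponent $\frac2{3p-1}$ agrees with the upper and lower bounds in [7, 8], which are stated for related accuracy measures. Those upper bounds use derivatives of $g$ up to order $p-1$ and solve variational inequalities over $Q$ at every iteration.

## 6 A lower bound

For $p=2$, the parameter $\nu$ affects only the linear algebra: exact solution of the auxiliary problems removes it from the number of oracle calls. For $p=3$ this is false, as we now show.

In this section a method knows $Q$ and may perform arbitrary computations. Each oracle call returns the value, the gradient and the full Hessian of $f$. We use a chain of cubes, as in [5], placed along an unknown path in a network. Each cube is convex on $Q$, up to a small error, because its argument is almost nonnegative there.

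**Theorem 4.** *Let $k\ge1$ and $m=k+2$. There is a polytope $Q$, with at most $10^8m^{15}$ facets and diameter at most $D=2\sqrt m$, with the following property. For every deterministic method that makes $k$ oracle calls and returns $\hat x\in Q$, there is a cubic polynomial $f$, convex on $Q$ and with $L_2$-Lipschitz Hessian for $L_2=17$, such that*

$$f(\hat x)-\min_Qf\ \ge\ \frac1{2m^2}=\frac{L_2D^3}{272\,(k+2)^{7/2}} .$$

**Proof:** Put $n=10^4m^7$ and $\omega=2\sqrt{m/n}=1/(50m^3)$. A point $x$ consists of $m$ blocks $(b_j,X_j)\in\mathbb R^n\times\mathbb R^{n\times n}$. Define $Q$ by

$$X_j\ge0,\qquad X_j\mathbf 1=b_j,\qquad b_1=e_1,\qquad X_j^T\mathbf 1=b_{j+1}\quad(j<m),$$

where the inequalities are entrywise. This is the set of unit flows in a layered network. We regard it as a body in its affine hull, and it has at most $mn^2$ facets. On $Q$ every block has squared norm at most $2$. All coordinates are nonnegative, so the diameter is at most $2\sqrt m$.

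A path is a sequence of indices $i_1=1,i_2,\dots,i_{m+1}$. It defines vectors $c_j$, each supported on block $j$, by

$$\langle c_j,x\rangle=b_j(i_j)-X_j(i_j,i_{j+1}).$$

Then $\|c_j\|^2=2$. On $Q$ we have $0\le\langle c_j,x\rangle\le1$. Since $X_j(i_j,i_{j+1})\le b_{j+1}(i_{j+1})$ for $j<m$,

$$\sum_{j=1}^m\langle c_j,x\rangle\ge1-b_m(i_m),\qquad x\in Q.\tag{6.1}$$

Denote the queries by $x^1,\dots,x^k$, and put $x^{k+1}=\hat x$. Let $\Pi_j$ be the orthogonal projector onto the span of the $j$th blocks of $x^1,\dots,x^{j-1}$, with $\Pi_1=0$. The objective will be

$$f(x)=\sum_{j=1}^m\langle\tilde c_j,x\rangle^3+6\omega\|x\|^2,\qquad\tilde c_j=c_j-\Pi_jc_j .$$

The path is chosen during the run. Split the coordinates of block $j$ into $n$ groups, where group $i$ consists of $b_j(i)$ and row $i$ of $X_j$. For $2\le j\le m$, the projector $\Pi_j$ is determined once $x^{j-1}$ is known, and its trace is at most $m$. At that moment choose $i_j$ so that the diagonal entries of $\Pi_j$ in group $i_j$ sum to at most $m/n$. The last index $i_{m+1}$ is arbitrary.

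When $x^t$ has to be answered, the vectors $\tilde c_1,\dots,\tilde c_t$ are already determined. For $j>t$ we will have $\langle\tilde c_j,x^t\rangle=0$, so these terms contribute nothing to the value, gradient or Hessian at $x^t$. Thus all answers are exact for the final function $f$.

By the choice of $i_j$, we have $\|\Pi_jc_j\|\le\sqrt{2m/n}$. Also, the $m$th block of $\hat x$ lies in the range of $\Pi_m$. Therefore

$$|\langle\tilde c_j-c_j,x\rangle|\le\omega\quad\forall x\in Q,\qquad\text{and}\qquad b_m(i_m)\le\omega\ \text{ at }\hat x.\tag{6.2}$$

The vectors $\tilde c_j$ are mutually orthogonal, and $\|\tilde c_j\|^2\le2$. Hence the Hessian

$$\nabla^2f(x)=6\sum_{j=1}^m\langle\tilde c_j,x\rangle\,\tilde c_j\tilde c_j^T+12\,\omega I$$

is positive semidefinite on $Q$ and Lipschitz with constant $12\sqrt2\le17$.

At the unit flow along the chosen path, all $\langle c_j,x\rangle$ vanish. So $\min_Qf\le m\omega^3+12m\omega\le13m\omega$. On the other hand, $(s-\omega)^3\ge s^3-4\omega$ for $s\in[0,1]$. By (6.1), (6.2) and Jensen's inequality,

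$$f(\hat x)\ge\frac{(1-\omega)^3}{m^2}-4m\omega .$$

The difference is at least $(0.94-0.34)/m^2\ge1/(2m^2)$. □

For these functions $\nabla f\in\mathcal M_3(0)$ and $V=O(m)$. The logarithmic barrier of $Q$ has parameter $\nu\le10^8m^{15}$. At accuracy $\varepsilon=1/(4m^2)$, the second term of (1.1) with $p=3$ vanishes, yet $\Omega(\nu^{1/15})$ oracle calls are necessary. So for $p=3$ and deterministic methods, the first term of (1.1) cannot be replaced by a power of $\ln\nu$.

## 7 Discussion

When $L=0$ we have $K=1$, and (4.6) becomes the classical bound $O\big(\sqrt\nu\,\ln\frac{4\nu V}\varepsilon\big)$. This covers quadratic objectives and all cubic polynomials that are convex on $Q$. When $\nu\le K^2$, the bound is $\tilde O(K)$. In that range a constrained auxiliary problem costs, on average, only a polylogarithmic number of linear systems.

Requiring monotonicity only on $Q$ matters for functional constraints. Consider minimizing $f_0$ over a ball $X$ subject to $f_i(x)\le0$, $i=1,\dots,m$. Suppose that the problem is feasible and that all functions are convex with Lipschitz $p$th derivatives. The operator

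$$g(x,y)=\Big(\nabla f_0(x)+\sum_{i=1}^my_i\nabla f_i(x),\ -f_1(x),\dots,-f_m(x)\Big)$$

is monotone for $y\ge0$, but in general not elsewhere. The set $X\times\{y\ge0:\|y\|\le r\}$ has a barrier with $\nu=m+2$. By Theorem 3, we find $x\in X$ with

$$f_0(x)-f_0^*+r\Big(\sum_{i=1}^m\max\{f_i(x),0\}^2\Big)^{1/2}\le\varepsilon$$

in $\tilde O\big(\sqrt m+(LD^{p+1}/\varepsilon)^{2/(3p-1)}\big)$ Newton steps. Here $L$ and $D$ refer to this operator and this set.

A point satisfying (2.5) can be computed from any interior point by the auxiliary path-following scheme of [11]. That scheme does not use the objective. It takes $O(\sqrt\nu)$ steps times a logarithm that depends on the starting point. In problem (4.1), an unbounded set can be intersected with a ball known to contain a solution, which increases $\nu$ by one.

Two questions remain open here. We do not claim that the logarithmic factors in (4.6) are necessary. For $p=3$, Theorems 2 and 4 show that the number of Hessian evaluations grows polynomially with $\nu$, but they locate the exponent only between $1/15$ and $1/2$.
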